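# A Short Proof of Duality for Data Poisoning Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to assess a defense against data poisoning is to bound the loss that any attacker can force, and then to exhibit an attack that comes close to the bound. Steinhardt, Koh and Liang obtain both from one run of an online learner, and show that they differ by at most its average regret. We prove this result with a single chain of inequalities, using only that an average lies between its smallest and largest terms. The proof condenses the standard no-regret argument and needs no convexity. To conclude that the gap vanishes for their algorithm, one also needs a regret bound, which they state without proof. We derive it from the AM–GM inequality and the expansion of one square. The whole analysis invokes no outside theorem.

## 1 Introduction

A learning system that accepts data from the public also accepts data from its adversaries. A few well-placed training points can badly damage a classifier (Biggio et al., 2012), and surviving the known attacks says little about the next one.

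Steinhardt, Koh and Liang (2017), henceforth SKL, responded by bounding the training loss over all attacks that pass a given filter. Their main theoretical result, Proposition 1 of that paper, says that this certificate is nearly tight. If an online learner plays against an attacker who always picks the worst feasible point, then the points picked form an attack whose loss is within the average regret of the certificate.

How much argument does this need? SKL proceed in three stages. They first exchange a minimum with a maximum and solve the inner problem over attacks. A separate computation then relates the resulting bound to regret. Finally, they state a regret bound for their algorithm, noting that known bounds do not apply directly and omitting the analysis.

In this paper, we replace the first two stages by one display, valid for every learner and every loss. The averaging behind it is the mechanism used by SKL and by Freund and Schapire (1999). Their arguments are already short, so our gain here is a modest one in economy, and we claim no new principle.

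For the third stage, we give a complete proof of a few lines. The apparent obstacle is that the algorithm raises its regularizer adaptively. We use a potential that such a raise can only lower, so the adaptivity costs nothing.

## 2 Problem Setting

Let $\Theta$ be a set of models, and let $\ell(\theta;p)\ge 0$ be the loss of $\theta\in\Theta$ on a labeled point $p=(x,y)$. Datasets are multisets, and $L(\theta;S)=\sum_{p\in S}\ell(\theta;p)$. The game has three steps:

- A clean dataset $\mathcal D_c$ of $n$ points is given, along with a fixed nonempty *feasible set* $\mathcal F$ of points that pass the defense.
- The attacker picks an *attack* $S$, consisting of $T=\epsilon n$ points of $\mathcal F$, where $T$ is a positive integer.
- The defender minimizes the loss on $\mathcal D_c\cup S$.

The value of an attack and the *minimax loss* are

$$
V(S)=\inf_{\theta\in\Theta}\frac1n L(\theta;\mathcal D_c\cup S),
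\qquad
\mathbf M=\sup_S V(S).
$$

**Remarks.** Allowing attacks with fewer than $T$ points leaves $\mathbf M$ unchanged, since adding a point cannot decrease $V$. SKL connect $\mathbf M$ to the test loss through two approximations. These play no part in their proposition, and we do not use them.

## 3 Certificates, Attacks, and Averaging

We give each poisoned point an equal share of the clean loss by setting

$$
f(\theta;p)=\frac1n L(\theta;\mathcal D_c)+\epsilon\,\ell(\theta;p),
\qquad
U(\theta)=\sup_{p\in\mathcal F}f(\theta;p).
$$

Because $\epsilon/T=1/n$, the training loss under any attack $S=\{q_1,\dots,q_T\}$ is an average:

$$
\frac1n L(\theta;\mathcal D_c\cup S)=\frac1T\sum_{t=1}^T f(\theta;q_t). \tag{1}
$$

Applied to an arbitrary attack, this identity will show that the certificate is valid. Applied to the attack found during learning, it will show that the certificate is nearly tight.

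### 3.1 Arbitrary Learners: Bounding the Gap by the Regret

In round $t=1,\dots,T$, a learner plays $\theta^{(t-1)}\in\Theta$. The attacker replies with a point $p^{(t)}$ that maximizes $\ell(\theta^{(t-1)};p)$ over $\mathcal F$, so the learner pays $f(\theta^{(t-1)};p^{(t)})=U(\theta^{(t-1)})$. The candidate attack, the certificate and the regret are

$$
\mathcal D_p=\{p^{(1)},\dots,p^{(T)}\},
\qquad
U^*=\min_{1\le t\le T}U(\theta^{(t-1)}),
$$

$$
\operatorname{Regret}(T)=\sum_{t=1}^T f(\theta^{(t-1)};p^{(t)})-\inf_{\theta\in\Theta}\sum_{t=1}^T f(\theta;p^{(t)}). \tag{2}
$$

We can now state the duality result (proof in Appendix A).

**Proposition 1** (SKL). *For any learner,*

$$
V(\mathcal D_p)\le \mathbf M\le U^*
\qquad\text{and}\qquad
U^*-V(\mathcal D_p)\le\frac{\operatorname{Regret}(\epsilon n)}{\epsilon n}.
$$

If $\tilde\theta$ is the model trained on $\mathcal D_c\cup\mathcal D_p$, then $V(\mathcal D_p)=\frac1nL(\tilde\theta;\mathcal D_c\cup\mathcal D_p)$, which gives the form used by SKL. Their hypothesis that $\ell$ is convex is not needed at this stage.

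**Indexing.** Our $U^*$ is the number that SKL's algorithm outputs. Their printed proposition instead takes the minimum over $\theta^{(1)},\dots,\theta^{(T)}$. This is an off-by-one slip. Appendix C shows that the printed form follows from ours whenever one of these iterates is at least as good as $\theta^{(0)}$, and that it can fail otherwise.

### 3.2 Adaptive Dual Averaging: Bounding the Regret

Now let $\ell$ be convex in $\theta\in\mathbb R^d$, and let $\Theta=\{\theta:\|\theta\|\le\rho\}$ be a Euclidean ball with $\rho>0$. SKL use the following learner.

> **Algorithm 1** (SKL), with step size $\eta>0$.
>
> Start from $z^{(0)}=\theta^{(0)}=0$ and $\lambda^{(0)}=1/\eta$. For $t=1,\dots,T$:
>
> 1. Choose $p^{(t)}\in\arg\max_{p\in\mathcal F}\ell(\theta^{(t-1)};p)$.
> 2. Let $g^{(t)}$ be a subgradient of $f(\,\cdot\,;p^{(t)})$ at $\theta^{(t-1)}$.
> 3. Set $z^{(t)}=z^{(t-1)}-g^{(t)}$, $\ \lambda^{(t)}=\max\big(\lambda^{(t-1)},\|z^{(t)}\|/\rho\big)$ and $\theta^{(t)}=z^{(t)}/\lambda^{(t)}$.
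>
> Return $U^*$ and $\mathcal D_p$.

The usual dual averaging bound (McMahan, 2017, Section 3.2) contains the term $\lambda^{(T-1)}\rho^2/2$, which here can grow linearly in $T$. To avoid it, consider

$$
\phi(z,\lambda)=\frac{\|z\|^2}{2\lambda}+\frac{\lambda\rho^2}{2}\ \ge\ \rho\|z\|,
\qquad\text{with equality when }\lambda=\frac{\|z\|}{\rho}. \tag{3}
$$

This is the AM–GM inequality. Whenever Algorithm 1 changes $\lambda$, it moves to the equality case, which minimizes $\phi(z,\cdot)$. As a result, only the initial weight $1/\eta$ is charged (proof in Appendix B).

**Theorem 2.** *Algorithm 1 satisfies*

$$
\operatorname{Regret}(T)\le\frac{\rho^2}{2\eta}+\sum_{t=1}^T\frac{\|g^{(t)}\|^2}{2\lambda^{(t-1)}}.
$$

Suppose that all the subgradients have norm at most $G$, and take $\eta=\rho/(G\sqrt T)$. Since $\lambda^{(t-1)}\ge1/\eta$, the regret is at most $\rho G\sqrt T$, and Proposition 1 gives

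$$
U^*-\frac{\rho G}{\sqrt{\epsilon n}}\ \le\ V(\mathcal D_p)\ \le\ \mathbf M\ \le\ U^*.
$$

For the hinge loss with $\|x\|\le R$ on $\mathcal D_c$ and on $\mathcal F$, one can take $G=(1+\epsilon)R$.

## 4 Related Work

The closest work is SKL, to whom the setting, the function $f$, the algorithm and both statements are due, up to the indexing discussed in Appendix C. Koh et al. (2022) adapt the attack to evade further defenses. Suya et al. (2021) use regret bounds to prove convergence of attacks aimed at a target model.

Solving a game by playing a no-regret learner against best responses is the method of Freund and Schapire (1999). Wang et al. (2021, Theorem 2) give a general convex–concave version in terms of averaged strategies. In optimization, recovering a dual solution from a subgradient run appears in Nesterov (2009) and in the accuracy certificates of Nemirovski et al. (2010). Appendix A belongs to this family of arguments.

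Algorithm 1 is a variant of dual averaging (Nesterov, 2009; Xiao, 2010), and the linearization in Appendix B is the usual one (Zinkevich, 2003). The potential (3) also has a precedent. With $m=\rho\lambda$, it equals $\frac\rho2(\|z\|^2+m^2)/m$, where $m$ is a running maximum. Burkholder (2002) used a function of this form to prove the sharp Davis inequality for martingales; see also Wollgast and Zorin-Kranich (2021). Foster et al. (2018) develop the general use of Burkholder functions in online learning. Our contribution on this point is to notice that the function fits the update in Algorithm 1.

## 5 Discussion

We have shown that the duality result follows from writing the training loss as an average. Convexity and the shape of $\Theta$ matter only for making the regret small. For non-convex losses, Proposition 1 still holds, but it describes a defender who reaches a global minimum. It says nothing about one who can be steered into a poor local minimum.

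There is little left to remove from the proof, because its averaging step is itself a special case of the proposition. Take $\Theta=[0,\infty)$ and $\ell(\theta;p)=\theta/(1+\epsilon)$, and let the learner play any prescribed numbers. Then $f(\theta;p)=U(\theta)=\theta$ and $V=0$, so the gap bound says exactly that the smallest of these numbers is at most their mean.

Like the original proposition, ours concerns fixed defenses. When $\mathcal F$ depends on the poisoned data, replies that are feasible separately need not be feasible together, and $V(\mathcal D_p)\le\mathbf M$ no longer follows.

## A Proof of Proposition 1

Let $\theta^*$ be an iterate with $U(\theta^*)=U^*$. For every attack $S=\{q_1,\dots,q_T\}$,

$$
V(S)\ \overset{(1)}{\le}\ \frac1T\sum_{t=1}^T f(\theta^*;q_t)\ \le\ U^*\ \le\ \frac1T\sum_{t=1}^T f(\theta^{(t-1)};p^{(t)})\ \overset{(1),(2)}{=}\ V(\mathcal D_p)+\frac{\operatorname{Regret}(T)}{T},
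$$

because each term of the first average is at most $U(\theta^*)=U^*$, and each term of the second equals $U(\theta^{(t-1)})\ge U^*$. Since $\mathcal D_p$ is one of the attacks $S$, the left half gives $V(\mathcal D_p)\le\mathbf M\le U^*$. The right half is the gap bound. ∎

## B Proof of Theorem 2

In each round, either $\lambda^{(t)}=\lambda^{(t-1)}$, or $\lambda^{(t)}=\|z^{(t)}\|/\rho$ minimizes $\phi(z^{(t)},\cdot)$ by (3). In both cases,

$$
\phi(z^{(t)},\lambda^{(t)})\ \le\ \phi(z^{(t)},\lambda^{(t-1)})\ =\ \phi(z^{(t-1)},\lambda^{(t-1)})-\langle g^{(t)},\theta^{(t-1)}\rangle+\frac{\|g^{(t)}\|^2}{2\lambda^{(t-1)}},
$$

where the equality expands $\|z^{(t-1)}-g^{(t)}\|^2$. Sum over $t$, using $\phi(z^{(0)},\lambda^{(0)})=\rho^2/(2\eta)$ and $\phi(z^{(T)},\lambda^{(T)})\ge\rho\|z^{(T)}\|$, to get

$$
\sum_{t=1}^T\langle g^{(t)},\theta^{(t-1)}\rangle+\rho\|z^{(T)}\|\ \le\ \frac{\rho^2}{2\eta}+\sum_{t=1}^T\frac{\|g^{(t)}\|^2}{2\lambda^{(t-1)}}.
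$$

The left side bounds the regret. Indeed, $z^{(T)}=-\sum_t g^{(t)}$, so for $\|\theta\|\le\rho$ the subgradient inequality gives

$$
\sum_{t=1}^T\big[f(\theta^{(t-1)};p^{(t)})-f(\theta;p^{(t)})\big]
\ \le\ \sum_{t=1}^T\langle g^{(t)},\theta^{(t-1)}-\theta\rangle
\ \le\ \sum_{t=1}^T\langle g^{(t)},\theta^{(t-1)}\rangle+\rho\|z^{(T)}\|.\qquad ∎
$$

## C Indexing Conventions

This appendix compares our statements with the printed ones. The proofs above do not depend on it. Both examples use the hinge loss $\max(0,1-y\theta x)$ with $d=n=\epsilon=\rho=\eta=1$, so that $T=1$.

**The certificate.** SKL's proposition is printed with $U'=\min_{1\le t\le T}U(\theta^{(t)})$ in place of $U^*$. The left half of the chain in Appendix A gives $\mathbf M\le U(\theta)$ for every model $\theta$, so $\mathbf M\le U'$ always holds. The gap bound for $U'$ holds in each of two cases:

- If $U'\le U(\theta^{(0)})$, then $U'\le U^*$, and Proposition 1 applies directly.
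- If the attack and the regret are both taken from rounds $2,\dots,T+1$, then Proposition 1 applies to those rounds. This is the window used for the regret in SKL's appendix.

Some such alignment is necessary. Let $\mathcal D_c=\{(0,+1)\}$ and $\mathcal F=\{a,b\}$, where $a=(1,+1)$ and $b=(\tfrac12,-1)$. On $\Theta=[-1,1]$ we have $f(\theta;a)=2-\theta$ and $f(\theta;b)=2+\theta/2$. Algorithm 1 may choose $p^{(1)}=a$, after which $\theta^{(1)}=1$ and the next reply is $b$. Then $U'-V(\{a\})=\tfrac52-1=\tfrac32$. The regret is only $1$ in either window: it is $2-1$ on round 1, and $\tfrac52-\tfrac32$ on round 2.

**The regret bound.** SKL write the denominator in Theorem 2 as $2\lambda_t$. We read $\lambda_t$ as $\lambda^{(t-1)}$, the weight in force when $g^{(t)}$ is computed. With $\lambda^{(t)}$ the bound can fail. For $\mathcal D_c=\mathcal F=\{(1,+1)\}$ we get $g^{(1)}=-2$, $\lambda^{(1)}=2$ and regret $2$, whereas the bound would be $\tfrac12+1$. When $\|g^{(t)}\|\le G$, the two readings differ by at most

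$$
\frac{G^2}{2}\sum_{t=1}^T\Big(\frac1{\lambda^{(t-1)}}-\frac1{\lambda^{(t)}}\Big)\le\frac{\eta G^2}{2},
$$

so the rates that SKL draw from the bound are unaffected.
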